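\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbf R}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Div}{\operatorname{div}}

\title{Global convergence of Newton's method in shape optimisation\\ via conservation of the Gauss map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Newton's method on Micheletti's metric group with the full domain shape Hessian, without restricting the vector fields and without regularisation. We show that, for any smooth shape function, a Newton step conserves the Gauss map wherever the shape gradient is nonzero. This prevents generic initial shapes from converging to a given nonconvex shape.

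For nondegenerate strictly convex stationary shapes whose Hessian has order at most one, we prove that a damped iteration converges with any prescribed Q-order below two, in every $C^j$ norm. The transformations converge in the metric group.

For the exterior Bernoulli problem around a strictly convex body in two or three dimensions, the convergence is global: every strictly convex strict subsolution is an admissible initial shape. The same holds in all dimensions for the integral of a uniformly convex function, starting from any strictly convex shape inside the minimiser.
\end{abstract}

\section*{Introduction}

The most direct way to apply Newton's method to a shape function $J$ is to expand $g\mapsto J((\Id+g)(\Omega))$ to second order and to move the domain by a stationary point of the expansion. The second order term is the \emph{domain shape Hessian} of Sturm \cite{St}, that is, the Hessian on Micheletti's group $\F$ of transformations. At a stationary shape this Hessian annihilates all tangential fields. Hence the classical convergence theory does not apply, even after fields vanishing on the boundary have been factored out.

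The literature deals with this by changing the Newton equation. Sturm \cite{St} restricts it to finitely many approximately normal fields and proves superlinear convergence under hypotheses on the iterates. Other restricted spaces are used in \cite{PS,EHLW}, a tangential penalty in \cite{GSNS}, and a pseudoinverse in \cite{SS}. Schulz \cite{Sc} uses a Riemannian Hessian and obtains local quadratic convergence under Lipschitz conditions. Globalisation by homotopy is studied numerically in \cite{CEG}. For steepest descent, a global convergence result in function space is given in \cite{DHH}.

Here we leave the Newton equation unchanged and ask what it does. Its tangential part turns out to be a conservation law: each boundary point keeps its normal, for every step length (Theorem~\ref{thm:gauss}). So a given nonconvex shape cannot be reached from an open and dense set of initial shapes, as long as the shape gradients do not vanish on open pieces of the boundary (Theorem~\ref{thm:nogo}). For strictly convex shapes the same law turns the iteration into Newton's method for a Monge--Amp\`ere type equation for the support function. This equation is elliptic when the shape gradient is negative, and it degenerates at the solution. We keep the sign by damping, as in an interior point method, and obtain every Q-order $p<2$ without smoothing operators (Theorem~\ref{thm:main}).

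Our main application is the exterior Bernoulli problem (Theorem~\ref{thm:bern}). There we verify all hypotheses, and the initial shape need not be close to the solution. The key step is to solve a Minkowski problem in which the shape gradient is prescribed. Earlier approaches to the Bernoulli problem include successive approximation in the convex case \cite{AM}, trial methods \cite{FR} and the Nash--Moser theorem \cite{Ha}. We know of no earlier proof of global and superlinear convergence in function space for a shape Newton method with a PDE constraint.

Several ingredients come from elsewhere. Formula \eqref{eq:hess} is a form of the structure theorem of \cite{NP,St}. Motion with parallel normals is related to Minkowski addition in \cite{KM}, and support functions serve as design variables in \cite{AB}. Damped Newton methods for Monge--Amp\`ere equations with nondegenerate limit are analysed in \cite{LR,KMT}. Minkowski problems for capacity and for weighted volume appear in \cite{Je,Li}. For support functions of level sets see \cite{CS,LS}. Finally, we use interpolation between a low and a high norm as in Nash--Moser theory, and we gain derivatives from equivariance as in \cite{EM}.

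\paragraph{Structure of the paper}
Section 1 recalls the metric group, the domain Hessian and support functions. In Section 2 we prove the conservation law and draw its consequences. Section 3 contains the algorithm and its convergence analysis. In Section 4 we verify the hypotheses for the Bernoulli problem and for the model problem of \cite{Sc,St}.

\section{The metric group, the domain Hessian and convex shapes}

This section fixes the setting. We write $n=d-1\ge1$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Newton's equation on $\F$}

The group $\F$ consists of the bijections $F$ of $\R^d$ for which $F-\Id$, $F^{-1}-\Id$ and their first derivatives are bounded and uniformly continuous. It carries a complete right-invariant metric $d_\F$ \cite[Chapter 3]{DZ}. Convergence in $\F$ implies convergence in $C^1$, and
\begin{equation}\label{eq:metric}
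d_\F(\Id,\Id+g)\le C\|g\|_{C^1}\qquad\text{if }\|g\|_{C^1}\le \tfrac12;
\end{equation}
see \cite[Section 1.4]{St}.

A \emph{shape} is a bounded domain $\Omega\subset\R^d$ with connected $C^\infty$ boundary. Its outward unit normal, or Gauss map, is $\nu=\nu_\Omega$. A subscript $\tau$ denotes the tangential part of a vector. Let $J$ be defined on a set $\mathcal A$ of shapes that is open under $C^1$-small deformations.

\begin{assumption}
For each $\Omega\in\mathcal A$ there is a \emph{shape gradient} $G_\Omega\in C^\infty(\partial\Omega)$ with
\[
DJ(\Omega)(X):=\partial_aJ((\Id+aX)(\Omega))|_{a=0}=\int_{\partial\Omega}G_\Omega\,X\cdot\nu\,ds
\]
for all $X\in C_c^\infty(\R^d,\R^d)$. Both $J(T(\Omega))$ and $G_{T(\Omega)}\circ T$ are smooth along smooth finite dimensional families of diffeomorphisms $T$.
\end{assumption}

The domain Hessian is $H^{\rm vol}_{\Omega,J}(X)(Y):=\partial_a\partial_bJ((\Id+aX+bY)(\Omega))|_{a=b=0}$.

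\begin{definition}
A field $g\in C_c^\infty(\R^d,\R^d)$ is a \emph{Newton direction} at $\Omega$ if
\begin{equation}\label{eq:newton}
H^{\rm vol}_{\Omega,J}(g)(Y)=-DJ(\Omega)(Y)\qquad\text{for all }Y\in C_c^\infty(\R^d,\R^d).
\end{equation}
A \emph{Newton sequence} from $\Omega_0$ is a sequence $F_0=\Id$, $F_{k+1}=(\Id+\alpha_kg_k)\circ F_k$ in $\F$, where $g_k$ is a Newton direction at $\Omega_k:=F_k(\Omega_0)$, $\alpha_k>0$, and $\Id+\alpha g_k$ embeds $\partial\Omega_k$ for $0\le\alpha\le\alpha_k$. It is \emph{regular} if each $G_{\Omega_k}$ is nonzero on a dense subset of $\partial\Omega_k$.
\end{definition}

\subsection{Support functions}

Let $S$ be the unit sphere of $\R^d$. For functions on $S$, the symbols $\nabla$ and $\Delta$ refer to the round metric. The standard infinitesimal rotations $R_a$ span every tangent space and satisfy $\sum_aR_a^2=\Delta$. For $h:S\to\R$ put
\[
x_h(\theta):=\nabla h(\theta)+h(\theta)\theta,\qquad W(h):=\nabla^2h+hI .
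\]
We call a shape \emph{strictly convex} if its principal curvatures are positive. These shapes $\Omega_h$ correspond to the smooth support functions $h$ with $W(h)>0$. The map $x_h:S\to\partial\Omega_h$ is the inverse of the Gauss map, and its differential is $W(h)$; see \cite[Section 2.5]{Sch}.

\begin{lemma}\label{lem:MA}
Let $h\in C^4(S)$, $W=W(h)>0$ and $\sigma=\tr W=\Delta h+nh$.
\begin{itemize}
\item[(i)] $\Delta\log\det W\le \tr(W^{-1}\nabla^2\sigma)-\frac1n|\nabla\log\det W|^2$.
\item[(ii)] If $|h|\le C$ and $cI\le W\le CI$, then a bound for $\log\det W$ in $C^{j,1/2}$, $j\ge0$, implies a bound for $h$ in $C^{j+2,1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $\nabla W$ is totally symmetric, commuting derivatives gives $\Delta W=\nabla^2\sigma+nW-\sigma I$. Thus
\[
\Delta\log\det W=\tr(W^{-1}\nabla^2\sigma)+n^2-\sigma\tr W^{-1}-\sum_i\tr\big((W^{-1}\nabla_iW)^2\big).
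\]
By the Cauchy--Schwarz inequality, $\sigma\tr W^{-1}\ge n^2$ and the last sum is at least $\frac1n|\nabla\log\det W|^2$.

(ii) Extend $h$ one-homogeneously. Then $\tilde h(y)=h(y,1)$ is locally uniformly convex and solves $\det\nabla^2\tilde h=(1+|y|^2)^{-(n+2)/2}\det W$. The case $j=0$ is Caffarelli's interior $C^{2,\gamma}$ estimate \cite{Ca}. The other cases follow from Schauder estimates.
\end{proof}

\section{Structure of the domain Newton direction}

In this section we split \eqref{eq:newton} into its tangential and normal parts. No convexity is assumed until Section~\ref{sec:convex}.

\subsection{Conservation of the Gauss map}

For a field $X$ let $T_a=\Id+aX$, let $\gamma_a$ be the Jacobian of $T_a|_{\partial\Omega}$, and set
\[
\Gamma(X):=\partial_a\big[(G_{T_a(\Omega)}\circ T_a)\,\gamma_a\big]_{a=0}.
\]

\begin{theorem}\label{thm:gauss}
A field $g$ is a Newton direction at $\Omega$ if and only if, on $\partial\Omega$,
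\begin{equation}\label{eq:split}
G_\Omega\;\nu\cdot(\partial g)\xi=0\quad\text{for all tangent vectors }\xi,\qquad \Gamma(g)=-G_\Omega .
\end{equation}
Every regular Newton sequence satisfies
\begin{equation}\label{eq:conserve}
\nu_{\Omega_k}\circ F_k=\nu_{\Omega_0}\quad\text{on }\partial\Omega_0\qquad\text{for all }k.
\end{equation}
\end{theorem}

\begin{proof}
Since $\Id+aX+bY=(\Id+bY\circ T_a^{-1})\circ T_a$, we have
\[
\partial_bJ((\Id+aX+bY)(\Omega))|_{b=0}=\int_{\partial\Omega}(G_{T_a(\Omega)}\circ T_a)\,\gamma_a\;Y\cdot(\nu_{T_a(\Omega)}\circ T_a)\,ds .
\]
The transported normal equals $(\partial T_a)^{-\top}\nu/|(\partial T_a)^{-\top}\nu|$. Its derivative at $a=0$ is $-((\partial X)^\top\nu)_\tau$. Therefore
\begin{equation}\label{eq:hess}
H^{\rm vol}_{\Omega,J}(X)(Y)=\int_{\partial\Omega}\Gamma(X)\,Y\cdot\nu-G_\Omega\;\nu\cdot(\partial X)Y_\tau\,ds .
\end{equation}
As $Y\cdot\nu$ and $Y_\tau$ are independent, \eqref{eq:newton} is equivalent to \eqref{eq:split}.

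If $G_\Omega\ne0$ on a dense set, then $\nu\cdot(\partial g)\xi=0$ everywhere. Hence $(I+\alpha\partial g)\xi\perp\nu$ for every $\alpha$. As long as $\Id+\alpha g$ embeds $\partial\Omega$, the normal at $x+\alpha g(x)$ is thus $\pm\nu(x)$. The sign is $+$ by continuity in $\alpha$. Induction gives \eqref{eq:conserve}.
\end{proof}

In particular, away from stationary shapes the tangential part of a Newton direction cannot in general be chosen freely, although the last example in \cite[Section 2]{St} suggests this.

\subsection{Nonconvex shapes}

\begin{theorem}\label{thm:nogo}
Let $\Omega_*$ be a nonconvex shape. There is a $C^2$-open and $C^\infty$-dense set $\mathcal B$ of shapes with the following property. For every $J$, every $\Omega_0\in\mathcal B\cap\mathcal A$ and all step lengths, no regular Newton sequence from $\Omega_0$ converges in $\F$ to a map $F_*$ with $F_*(\Omega_0)=\Omega_*$.
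\end{theorem}

\begin{proof}
Let $N_\Omega(\theta)$ be the cardinality of $\nu_\Omega^{-1}(\theta)$. If such a limit $F_*$ exists, then \eqref{eq:conserve} and $C^1$ convergence give $\nu_{\Omega_*}\circ F_*=\nu_{\Omega_0}$. Hence $N_{\Omega_0}=N_{\Omega_*}$. Define $\mathcal B$ as the set of shapes $\Omega$ with $N_\Omega(\theta)\ne N_{\Omega_*}(\theta)$ for some regular value $\theta$ of $\nu_\Omega$. This set is $C^2$-open, and it remains to prove density.

Suppose first that the Gauss curvature of $\partial\Omega$ has no zero. By Hadamard's theorem $\nu_\Omega$ is a diffeomorphism, so $N_\Omega\equiv1$. On the other hand $N_{\Omega_*}\not\equiv1$. Otherwise every $x\in\partial\Omega_*$ would maximise $y\mapsto y\cdot\nu_{\Omega_*}(x)$ on $\overline\Omega_*$, and $\Omega_*$ would be convex. Thus $\Omega\in\mathcal B$.

Suppose next that the Gauss curvature vanishes at a point with normal $\theta$. Write $\partial\Omega$ near this point as a graph over the tangent plane. After an arbitrarily small local change of its $3$-jet, the graph function reads $y_1^3\pm y_2^2\pm\dots\pm y_n^2$ in suitable coordinates. A further small perturbation, supported away from this point, makes all other critical points of $x\mapsto x\cdot\theta$ on $\partial\Omega$ nondegenerate. Now add $\pm\eps y_1$ times a cut-off function. For both resulting shapes $\theta$ is a regular value, and the two numbers $N(\theta)$ differ by two. So at least one of these shapes lies in $\mathcal B$.
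\end{proof}

\subsection{Newton's equation on convex shapes}\label{sec:convex}

For strictly convex $\Omega_h\in\mathcal A$ define
\[
q(h):=-G_{\Omega_h}\circ x_h,\qquad \rho(h):=q(h)\det W(h).
\]
Let $\U$ be the set of those $h$ for which $q(h)>0$, and put $\Phi(h):=\log\rho(h)$.

\begin{corollary}\label{cor:support}
Let $h\in\U$. A field $g$ is a Newton direction at $\Omega_h$ if and only if $g\circ x_h=x_v$, where $v\in C^\infty(S)$ solves
\begin{equation}\label{eq:scalar}
\Phi'(h)v=-1 .
\end{equation}
In that case $(\Id+\alpha g)\circ x_h=x_{h+\alpha v}$ for all $\alpha$.
\end{corollary}

\begin{proof}
Write $g\circ x_h=v\theta+\xi$ with $\xi\perp\theta$. For $e\perp\theta$ we have $\theta\cdot\partial_e(v\theta+\xi)=\partial_ev-\xi\cdot e$. So the first condition in \eqref{eq:split} means $\xi=\nabla v$, that is, $g\circ x_h=x_v$. Then $\gamma_a\circ x_h=\det W(h+av)/\det W(h)$, and the second condition becomes $\rho'(h)v=-\rho(h)$.
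\end{proof}

\begin{remark}
The sign of $q$ matters. Take $J(\Omega)=\int_\Omega(|x|^2-1)\,dx$ in the plane. At the disc of radius $R$ we have $-\rho'(h)v=2R^2v+(R^2-1)(v''+v)$. This operator annihilates the $l$th Fourier mode when $R^2=(l^2-1)/(l^2-3)$. Shapes at which it is singular therefore accumulate at the minimiser from the outside.
\end{remark}

\section{Newton's method for convex shapes}

We now analyse the iteration $h_{k+1}=h_k+\alpha_kv_k$. The difficulty is that the second order part of $\rho'(h)$ carries the factor $q(h)$, which tends to zero.

\subsection{Setting and algorithm}

Let $m$ be the smallest integer larger than $(d+3)/2$. We write $\|\cdot\|_j$ and $(\cdot,\cdot)_j$ for the norm and inner product of $H^j=H^j(S)$. Then $H^{m-2}$ is an algebra contained in $C^0$. We freely use Sobolev interpolation, G\aa rding's inequality and Moser's product, commutator and composition estimates \cite{Ta}.

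For a rotation $O$ put $q^O(h):=q(h\circ O^{-1})\circ O$. This is the map $q$ of the rotated problem. We use two hypotheses.

\begin{itemize}
\item[(A1)] $\Omega_*=\Omega_{h_*}\in\mathcal A$ is strictly convex and $q(h_*)=0$. For each integer $j\ge m-1$, the map $(O,h)\mapsto q^O(h)$ extends to a $C^\infty$ map from a neighbourhood of $(I,h_*)$ in $SO(d)\times H^{j+1}$ into $H^j$. The operator $A:=-q'(h_*)$ is an injective classical pseudodifferential operator of order $s\in\{0,1\}$ with positive principal symbol.
\item[(A2)] $\Phi$ extends to an open set $\U_2\subset C^{4,1/2}$ with $\U_2\cap C^\infty=\U$. For each $j\ge2$ it is a $C^\infty$ diffeomorphism from $\U_j:=\U_2\cap C^{j+2,1/2}$ onto $C^{j,1/2}$.
\end{itemize}

The operator $A$ represents the boundary shape Hessian at $\Omega_*$, so (A1) is a nondegeneracy condition. It makes $A:H^{j+s}\to H^j$ an isomorphism. Hypothesis (A2) is needed only for global convergence.

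\begin{algo}\label{alg}
Choose $p\in(1,2)$, $\eta\in(0,2-p)$, $h_0\in\U$ and $t_0\in(0,1]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Solve $\Phi'(h_k)v_k=-1$.
\item Try the \emph{long step} $\alpha=1-\frac12t_k^{p-1}$, and then the \emph{short steps} $\alpha=2^{-i}t_k^\eta$, $i=1,2,\dots$. Let $\alpha_k$ be the first of them for which $h_k+\alpha v_k\in\U$ and
\begin{equation}\label{eq:test}
\|\Phi(h_k+\alpha v_k)-\Phi(h_k)-\log(1-\alpha)\|_{C^{m,1/2}}\le\alpha t_k^\eta .
\end{equation}
\item Set $h_{k+1}=h_k+\alpha_kv_k$ and $t_{k+1}=(1-\alpha_k)t_k$.
\end{enumerate}
\end{algo}

The test \eqref{eq:test} compares the new residual $\rho$ with its linear prediction $(1-\alpha)\rho(h_k)$. The algorithm uses no information on $\Omega_*$.

\subsection{Uniform estimates near the stationary shape}

In this subsection we assume (A1). For $0<t\le1$ let $X_t$ be the space $H^{m+2}$ with the norm
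\[
|w|_t:=\|w\|_{m+s}+t\|w\|_{m+2}.
\]
Interpolation gives $\sqrt t\,\|w\|_{m+1}\le C|w|_t$. Put $Bw:=-\tr(W(h_*)^{-1}W(w))$.

\begin{lemma}\label{lem:linear}
Let $z\in H^m$ be positive. For small $t$ the operator $\mathcal T_t:=z^{-1}A+tB:X_t\to H^m$ is invertible, and its inverse is bounded uniformly in $t$.
\end{lemma}

\begin{proof}
For smooth $w$ put $y=Aw$. Then $\mathcal T_tw=z^{-1}y+tPy$, where $P=BA^{-1}$ has positive principal symbol. G\aa rding's inequality gives $(Py,y)_j\ge-C\|y\|_j^2$ for $j=0$ and $j=m$. Since $m-1>n/2$, the commutator estimate gives
\[
(z^{-1}y,y)_0\ge c\|y\|_0^2,\qquad (z^{-1}y,y)_m\ge c\|y\|_m^2-C\|y\|_{m-1}\|y\|_m .
\]
For small $t$ we deduce $\|y\|_0\le C\|\mathcal T_tw\|_0$ and $\|y\|_m\le C\|\mathcal T_tw\|_m+C\|y\|_{m-1}$. By interpolation, $\|w\|_{m+s}\le C\|y\|_m\le C\|\mathcal T_tw\|_m$. The identity $tBw=\mathcal T_tw-z^{-1}y$ and the ellipticity of $B$ now bound $t\|w\|_{m+2}$. By density, $|w|_t\le C\|\mathcal T_tw\|_m$ on $X_t$. Finally, $\mathcal T_t$ is a compact perturbation of $tB$ and so has index zero.
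\end{proof}

The next lemma parametrises shapes near $\Omega_*$ by their residual $te^\mu$.

\begin{lemma}\label{lem:branch}
Let $\bar\mu\in H^m$. There are $\eps,\bar t>0$ and a continuous map $(t,\mu)\mapsto w\in H^{m+2}$, defined for $0<t<\bar t$ and $\|\mu-\bar\mu\|_m<\eps$, such that $h=h(t,\mu):=h_*-tw$ has the following properties.
\begin{itemize}
\item[(i)] $\Phi(h)=\mu+\log t$, and $\Phi'(h):H^{m+2}\to H^m$ is invertible. If $\mu$ is smooth, then $h\in\U$ and the solution $v$ of \eqref{eq:scalar} is smooth.
\item[(ii)] For $\alpha\in[0,1]$ we have $\rho(h+\alpha v)=\rho(h)(1-\alpha+\alpha^2E)$ with $\|E\|_{m-2}\le Ct$.
\item[(iii)] For each $\ell\in\{m+2,m+4,\dots\}$ there is $C_\ell$ such that, for smooth $\mu$ and $t\le1/C_\ell$,
\[
\|w\|_\ell+\|E\|_\ell\le C_\ell(1+\|\mu\|_\ell).
\]
\end{itemize}
The constants do not depend on $t$, $\mu$ or $\alpha$.
\end{lemma}

\begin{proof}
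\emph{Step 1: rescaling.} Define
\[
Q_t(O,w):=t^{-1}q^O(h_*\circ O-tw),\qquad \varrho_t(O,w):=Q_t(O,w)\det W(h_*\circ O-tw),
\]
and $\Theta_t:=\log\varrho_t$. We omit $O$ when $O=I$, and primes denote derivatives in $w$. Since $q^O(h_*\circ O)=0$,
\begin{equation}\label{eq:Q}
Q_t(O,w)=A^Ow+\int_0^1(1-\tau)\,(q^O)''(h_*\circ O-\tau tw)(\sqrt t\,w,\sqrt t\,w)\,d\tau ,
\end{equation}
where $A^Ow=(A(w\circ O^{-1}))\circ O$. The operator $A^O:H^{m+s}\to H^m$ depends smoothly on $O$, because iterated commutators of $A$ with the $R_a$ have order at most $s$.

The linear maps sending $w$ to $w\in H^{m+s}$, to $\sqrt t\,w\in H^{m+1}$ and to $tw\in H^{m+2}$ are bounded on $X_t$, uniformly in $t$. Moreover $\|tw\|_{m+1}\le C\sqrt t\,|w|_t$, and $\det$ is a polynomial. So (A1) and \eqref{eq:Q} imply the following.
\begin{itemize}
\item[(U)] For all $R$ and $l$, the derivatives of order at most $l$ of $\varrho_t:SO(d)\times X_t\to H^m$, at points $(I,w)$ with $|w|_t\le R$, are bounded uniformly for small $t$.
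\end{itemize}

\emph{Step 2: solving $\Theta_t(w)=\mu$.} Put $z=e^{\bar\mu}/\det W(h_*)$, $\bar w=A^{-1}z$ and $\bar w_t=e^{\sqrt t\,\Delta}\bar w$. As $t\to0$ we have $\bar w_t\to\bar w$ in $H^{m+s}$ and $t\|\bar w_t\|_{m+2}\le C\sqrt t$. By interpolation also $\sqrt t\,\|\bar w_t\|_{m+1}\to0$. Hence $Q_t(\bar w_t)\to z$ and $\Theta_t(\bar w_t)\to\bar\mu$ in $H^m$. Furthermore,
\[
\Theta_t'(\bar w_t)\phi=-\frac{q'(h_*-t\bar w_t)\phi}{Q_t(\bar w_t)}-t\tr\big(W(h_*-t\bar w_t)^{-1}W(\phi)\big),
\]
and $\|q'(h_*-t\bar w_t)\phi+A\phi\|_m\le Ct\|\bar w_t\|_{m+1}\|\phi\|_{m+1}=o(1)|\phi|_t$. Thus $\Theta_t'(\bar w_t)-\mathcal T_t\to0$ in the norm of operators $X_t\to H^m$.

By (U) and Lemma~\ref{lem:linear}, there is a ball around $\bar w_t$ in $X_t$, of radius independent of $t$, on which $\varrho_t\ge c$ and $\|I-\mathcal T_t^{-1}\Theta_t'\|\le\frac12$. For small $\eps$ and $\bar t$ the contraction principle yields a unique solution $w$ of $\Theta_t(w)=\mu$ in this ball, and it lies in the interior. It is continuous in $(t,\mu)$. Since $\Theta_t(w)=\Phi(h_*-tw)-\log t$, this proves the first sentence of (i). Also $\|h-h_*\|_{C^2}\le Ct$, so $W(h)>0$ and $q(h)>0$.

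\emph{Step 3: the remainder.} The solution of \eqref{eq:scalar} is $v=t\omega$ with $\omega=\Theta_t'(w)^{-1}1$, and $|\omega|_t\le C$. As $h+\alpha v=h_*-t(w-\alpha\omega)$, Taylor's formula gives the identity in (ii) with
\begin{equation}\label{eq:E}
E=e^{-\mu}\int_0^1(1-\tau)\,\varrho_t''(w-\tau\alpha\omega)(\omega,\omega)\,d\tau .
\end{equation}
Here $\varrho_t''(\cdot)=t\rho''(h_*-t\,\cdot)$. By (A1), $\rho:H^m\to H^{m-2}$ is smooth near $h_*$. Since $w$ and $\omega$ are bounded in $H^m$, we obtain $\|E\|_{m-2}\le Ct$.

\emph{Step 4: higher norms.} For $O$ near $I$, solve $\Theta_t(O,w)=\mu$ by the implicit function theorem, and define $\omega$ and $E$ by the same formulas. This gives a smooth map
\[
\Psi:(O,\mu)\mapsto(w,\omega,E)\in X_t\times X_t\times H^m .
\]
By implicit differentiation, (U) and Step 2, its derivatives at $(I,\mu)$ up to any fixed order are bounded, uniformly in $\mu$, $\alpha$ and small $t$. We have $\varrho_t(O,w\circ O)=\varrho_t(I,w)\circ O$. So local uniqueness gives
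\[
\Psi(I,\mu)\circ O=\Psi(O,\mu\circ O)\qquad\text{for $O$ near $I$}.
\]
If $\mu$ is smooth, the right side is smooth in $O$. Hence $w$, $\omega$ and $E$ are smooth, which completes (i).

Let $l=\ell-m$. Differentiate the last identity $l$ times along the rotations generated by $R_a$. The $i$th derivative of the curve $(O,\mu\circ O)$ in $SO(d)\times H^m$ has norm at most
\[
C(1+\|\mu\|_{m+i})\le C(1+\|\mu\|_\ell)^{i/l},
\]
by interpolation, because $\|\mu\|_m$ is bounded. In each term of the chain rule the orders $i$ add up to $l$. Therefore $\|R_a^lw\|_m+\|R_a^lE\|_m\le C(1+\|\mu\|_\ell)$. Since $l$ is even, $\sum_aR_a^l$ is elliptic of order $l$, and (iii) follows.
\end{proof}

Next we estimate one step. Put $M_\ell(t,\mu):=t^2(1+\|\mu\|_\ell)$.

\begin{lemma}\label{lem:step}
In Lemma~\ref{lem:branch}, let $\mu$ be smooth, let $\ell$ be as in (iii), and let $t$ be below a threshold depending on $\ell$ but not on $\mu$. For $0\le\alpha\le1-\frac12t^{p-1}$ we have $h+\alpha v\in\U$, and $\mu^\alpha:=\Phi(h+\alpha v)-\log((1-\alpha)t)$ satisfies
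\begin{equation}\label{eq:low}
\|\mu^\alpha-\mu\|_j\le C_\ell\,t^{2-p-3j/\ell}M_\ell(t,\mu)^{j/\ell}\qquad(j=0,\dots,\ell).
\end{equation}
If $\alpha=1-\frac12t^{p-1}$ or $\alpha\le\frac12t^\eta$, then also
\begin{equation}\label{eq:high}
M_\ell((1-\alpha)t,\mu^\alpha)\le M_\ell(t,\mu).
\end{equation}
\end{lemma}

\begin{proof}
Since $\|h+\alpha v-h_*\|_{C^2}\le Ct$, the shape $\Omega_{h+\alpha v}$ is strictly convex and lies in $\mathcal A$. Moreover $\|\frac{\alpha^2}{1-\alpha}E\|_\infty\le Ct^{2-p}\le\frac12$. Hence $\rho(h+\alpha v)>0$ and $\mu^\alpha=\mu+\log(1+\frac{\alpha^2}{1-\alpha}E)$. Moser's composition estimate gives
\[
\|\mu^\alpha-\mu\|_j\le C_\ell\,\frac{\alpha^2}{1-\alpha}\|E\|_j .
\]
Interpolating between (ii) and (iii) yields $\|E\|_j\le C_\ell\,t^{1-j/\ell}(1+\|\mu\|_\ell)^{j/\ell}$, which proves \eqref{eq:low}. The case $j=\ell$ gives
\[
1+\|\mu^\alpha\|_\ell\le\Big(1+C_\ell\frac{\alpha^2}{1-\alpha}\Big)(1+\|\mu\|_\ell).
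\]
For small $t$ the first factor on the right is at most $(1-\alpha)^{-2}$. For the long step this holds because $1-\alpha$ is small. For $\alpha\le\frac12t^\eta$ the factor is at most $1+C_\ell t^\eta\alpha\le1+2\alpha$. This proves \eqref{eq:high}.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Assume (A1), and let $p\in(1,2)$ and $\eta\in(0,2-p)$.
\begin{itemize}
\item[(i)] Every $C^\infty$ neighbourhood of $h_*$ contains a nonempty open set of functions $h_0\in\U$ for which, with a suitable $t_0$, Algorithm~\ref{alg} is well defined and satisfies (a)--(c) below.
\item[(ii)] If (A2) also holds, this is true for every $h_0\in\U$ and every $t_0\in(0,1]$.
\end{itemize}
\begin{itemize}
\item[(a)] For all large $k$ the long step is accepted, so that $t_{k+1}=\frac12t_k^p$.
\item[(b)] The functions $(h_*-h_k)/t_k$ converge in $C^\infty(S)$ to a nonzero limit. In particular, for every $j$,
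\[
\lim_{k\to\infty}\frac{\|h_{k+1}-h_*\|_{C^j}}{\|h_k-h_*\|_{C^j}^p}\in(0,\infty).
\]
\item[(c)] There is a regular Newton sequence with step lengths $\alpha_k$ and $F_k(\Omega_{h_0})=\Omega_{h_k}$. It has a limit $F_*\in\F$ with $F_*(\Omega_{h_0})=\Omega_*$, and $d_\F(F_k,F_*)\le Ct_k$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\mu_k:=\Phi(h_k)-\log t_k$. By \eqref{eq:test} and the inequality $(1-\alpha)^\eta\le1-\eta\alpha$, accepted steps satisfy
\begin{equation}\label{eq:sum}
\|\mu_{k+1}-\mu_k\|_{C^{m,1/2}}\le\alpha_kt_k^\eta\le(t_k^\eta-t_{k+1}^\eta)/\eta .
\end{equation}
So if the algorithm is well defined, then $\mu_k$ converges in $C^{m,1/2}\subset H^m$ to some $\mu_\infty$. We first show, in both cases, that the algorithm is well defined and that, for a suitable $\bar\mu$ in Lemma~\ref{lem:branch},
\begin{equation}\label{eq:onbranch}
t_k\to0\qquad\text{and}\qquad h_k=h(t_k,\mu_k)\quad\text{for large }k .
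\end{equation}

\emph{Case (ii).} By (A2), $v_k$ exists and is smooth. The left side of \eqref{eq:test} is $O(\alpha^2)$ as $\alpha\to0$, so some step is accepted. Suppose that $t_k\to t_\infty>0$. Then $h_k\to\Phi^{-1}(\mu_\infty+\log t_\infty)\in\U_m$ in $C^{m+2,1/2}$, and the $v_k$ are bounded in this space. Hence, for $\alpha\le c$ and all $k$, we have $h_k+\alpha v_k\in\U$ and the left side of \eqref{eq:test} is at most $C\alpha^2$. So $\inf_k\alpha_k>0$, which contradicts $t_\infty>0$. Thus $t_k\to0$. Take $\bar\mu=\mu_\infty$. Then \eqref{eq:onbranch} follows from the injectivity of $\Phi$ on $\U$.

\emph{Case (i).} Take $\bar\mu=0$. Let $j=m+d$, so that $H^j\subset C^{m,1/2}$, and choose $\ell$ with $3j/\ell<2-p-\eta$. By Lemma~\ref{lem:branch}(iii), $h(t_0,0)\to h_*$ in $C^\infty$ as $t_0\to0$. Fix a small $t_0$. By Lemma~\ref{lem:branch}(i), $\Phi$ is locally injective in $H^{m+2}$ near each $h(t,\mu)$. So every $h_0$ sufficiently $C^\infty$-close to $h(t_0,0)$ equals $h(t_0,\mu_0)$, with $\|\mu_0\|_m<\eps/2$ and $M_\ell(t_0,\mu_0)\le1$.

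Assume inductively that $h_k=h(t_k,\mu_k)$ and $M_\ell(t_k,\mu_k)\le1$. By \eqref{eq:low},
\[
\|\mu_k^\alpha-\mu_k\|_{C^{m,1/2}}\le\tfrac12t_k^\eta\qquad\text{for }0\le\alpha\le1-\tfrac12t_k^{p-1}.
\]
So the long step is accepted. Together with \eqref{eq:sum} we also get $\|\mu_k^\alpha\|_m\le\eps/2+Ct_0^\eta<\eps$. The continuous curves $h_k+\alpha v_k$ and $h((1-\alpha)t_k,\mu_k^\alpha)$ start at the same point and have the same image under $\Phi$ for each $\alpha$. By local injectivity they coincide on $[0,\alpha_k]$. With \eqref{eq:high} this closes the induction and proves \eqref{eq:onbranch}.

\emph{Proof of (a) and (b).} Given $j$, choose $\ell$ with $3j/\ell<2-p-\eta$. By \eqref{eq:onbranch} and \eqref{eq:high}, the sequence $M_\ell(t_k,\mu_k)$ is eventually nonincreasing. So \eqref{eq:low} gives $\|\mu_k^\alpha-\mu_k\|_j=o(t_k^\eta)$ for the long step. The choice $j=m+d$ proves (a). Then $\sum_kt_k^\eta<\infty$, so $(\mu_k)$ is bounded in every $H^j$. By Lemma~\ref{lem:branch}(iii), the same holds for $w_k=(h_*-h_k)/t_k$. From $Q_{t_k}(w_k)\det W(h_k)=e^{\mu_k}$ and \eqref{eq:Q} we obtain
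\[
w_k\to A^{-1}\big(e^{\mu_\infty}/\det W(h_*)\big)\ne0\quad\text{in }H^m .
\]
By interpolation the convergence holds in $C^\infty$.

\emph{Proof of (c).} By Corollary~\ref{cor:support}, any $g_k\in C_c^\infty(\R^d,\R^d)$ with $g_k\circ x_{h_k}=x_{v_k}$ is a Newton direction. As $W$ is linear, $W(h_k+\alpha v_k)>0$ on $[0,\alpha_k]$, so the maps $x_{h_k+\alpha v_k}$ form an isotopy. By the isotopy extension theorem, we can choose $g_k$ so that $\Id+\alpha_kg_k$ is a diffeomorphism of $\R^d$.

For large $k$ we make a specific choice. By (b), the boundaries have tubular neighbourhoods of a fixed width. Extend the boundary values of $g_k$ constantly along the normals, and multiply by a fixed cut-off function of the distance. Then $\|\alpha_kg_k\|_{C^1}\le C\|h_{k+1}-h_k\|_{C^2}\le Ct_k$. Right-invariance and \eqref{eq:metric} give $d_\F(F_k,F_{k+1})\le Ct_k$. The claim follows from (a) and the completeness of $\F$.
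\end{proof}

\section{Applications}

In this section we verify (A1) and (A2) for two problems.

\subsection{The exterior Bernoulli problem}

Let $K$ be the closure of a strictly convex shape containing the origin, with support function $h_K$, and let $\lambda>0$. For shapes $\Omega\supset K$ define
\[
J(\Omega):=\int_{\Omega\setminus K}|\nabla u|^2dx+\lambda^2|\Omega|,
\]
where $u$ is harmonic in $\Omega\setminus K$, $u=1$ on $K$ and $u=0$ on $\partial\Omega$. The shape gradient is $G_\Omega=\lambda^2-|\nabla u|^2$.

We use two known results. First, if $\Omega$ is convex, then $\nabla u\ne0$ in $\Omega\setminus K$, and the level sets of $u$ there are convex with positive principal curvatures \cite{Le}. Second, there is a convex $\Omega_*$ whose potential $u_*$ satisfies $|\nabla u_*|=\lambda$ on $\partial\Omega_*$ \cite{HS}, and $\partial\Omega_*$ is smooth \cite{KN}.

\begin{theorem}\label{thm:bern}
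Let $d\in\{2,3\}$. Then (A1) and (A2) hold. Consequently, for every $p\in(1,2)$ and every strictly convex shape $\Omega_0\supset K$ with $|\nabla u|>\lambda$ on $\partial\Omega_0$, Algorithm~\ref{alg} converges to $\Omega_*$ with Q-order $p$, in the sense of Theorem~\ref{thm:main}(a)--(c).
\end{theorem}

For example, $h_0=h_K+\eps$ is admissible for all small $\eps>0$. Indeed, comparison with an annulus around a ball touching $\partial K$ from inside gives $|\nabla u|\ge c/\eps$ on $\partial\Omega_0$.

The proof needs three lemmas. Let $\U_j$ be the set of $h\in C^{j+2,1/2}$ with $W(h)>0$, $h>h_K$ and $q(h)>0$. On $Z=S\times[0,1]$, let $H(\cdot,r)$ be the support function of $\{x\in\overline\Omega:u(x)\ge1-r\}$.

\begin{lemma}\label{lem:hodo}
Let $j\ge0$, $h\in C^{j+2,1/2}$, $W(h)>0$ and $h>h_K$. Then $H\in C^{j+2,1/2}(Z)$, $q(h)=H_r(\cdot,1)^{-2}-\lambda^2$, and
\begin{equation}\label{eq:N}
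\mathcal N(H):=H_{rr}-W(H)^{-1}\nabla H_r\cdot\nabla H_r-H_r^2\tr W(H)^{-1}=0 .
\end{equation}
The linearisation $\mathcal L=\mathcal N'(H)$ is elliptic. If $\mathcal L\phi\ge0$, then $\phi/H$ attains its maximum on $\partial Z$. The map $(h_K,h)\mapsto q$ is smooth from $C^{j+2,1/2}\times C^{j+2,1/2}$ to $C^{j+1,1/2}$. Near smooth pairs it is also smooth from $H^{j+1}\times H^{j+1}$ to $H^j$ for $j\ge m-1$.
\end{lemma}

\begin{proof}
By \cite{Le}, Hopf's lemma and Schauder theory, $x\mapsto(\theta,r)=(-\nabla u/|\nabla u|,1-u)$ is a $C^{j+1,1/2}$ diffeomorphism from the closed ring onto $Z$. Its inverse is $x_H$, with differential
\[
dx=W(H)\,d\theta+(\nabla H_r+H_r\theta)\,dr .
\]
Thus $\nabla u=-\theta/H_r$. Both $\nabla H$ and $H_r$ are of class $C^{j+1,1/2}$, which gives the regularity of $H$. The direction $dx=\theta$ corresponds to $dr=1/H_r$ and $d\theta=-W^{-1}\nabla H_r/H_r$. Also $\Div_x\theta=\tr W^{-1}$. Together these give $\Delta_xu=H_r^{-3}\mathcal N(H)$, and \eqref{eq:N} follows. Conversely, the same computation shows that any solution of \eqref{eq:N} that is $C^2$-close to $H$ describes the potential of the ring given by its boundary values.

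Put $b=W^{-1}\nabla H_r$. The principal part of $\mathcal L$ has the positive definite form $(\xi_r-b\cdot\xi)^2+H_r^2|W^{-1}\xi|^2$. Since $\mathcal N$ is one-homogeneous, $\mathcal LH=0$. As $H>0$, the operator $\psi\mapsto\mathcal L(H\psi)$ is elliptic and has no zeroth order term. This gives the maximum principle, and hence unique solvability of the Dirichlet problem for $\mathcal L$.

The implicit function theorem now gives smooth dependence in H\"older spaces. In the Sobolev case we apply it to $(\mathcal N,\text{trace}):H^{j+3/2}(Z)\to H^{j-1/2}(Z)\times(H^{j+1})^2$, noting that $j-\frac12>d/2$.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $n\le2$ and $j\ge2$. Then $\Omega_h\subset\Omega_*$ for all $h\in\U_j$. The map $\Phi:\U_j\to C^{j,1/2}$ is injective, and its derivative is invertible everywhere.
\end{lemma}

\begin{proof}
We use Lavrentiev's dilation argument. Let $\Omega_1$ come from $\U_j$, and let $\Omega_2$ either come from $\U_j$ or equal $\Omega_*$. Let $a$ be minimal with $\Omega_1\subset a\Omega_2$, and suppose that $a>1$. The maximum principle gives $u_1\le u_2(\cdot/a)$. At a point where the boundaries touch, with normal $\theta$, we therefore have
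\[
0<q_1(\theta)\le a^{-2}(q_2(\theta)+\lambda^2)-\lambda^2<a^{-2}q_2(\theta).
\]
This is impossible if $\Omega_2=\Omega_*$. In the other case we also have $W_1(\theta)\le aW_2(\theta)$, so $\rho_1(\theta)<a^{n-2}\rho_2(\theta)\le\rho_2(\theta)$. Hence $\rho_1=\rho_2$ forces $\Omega_1\subset\Omega_2$, and by symmetry $\Omega_1=\Omega_2$.

Next, let $\phi$ solve $\mathcal L\phi=0$ with $\phi(\cdot,0)=0$ and $\phi(\cdot,1)=v$. Then
\[
\Phi'(h)v=\tr(W(h)^{-1}W(v))-\beta\,\frac{\phi_r}{H_r}\Big|_{r=1},\qquad\beta:=\frac{2|\nabla u|^2}{|\nabla u|^2-\lambda^2}>2 .
\]
This is a compact perturbation of an elliptic operator of index zero. Suppose that $M=\max v/h$ is positive. Then $\phi\le MH$ on $Z$. At a maximum point of $v/h$ we get $\phi_r\ge MH_r$ and $W(v)\le MW(h)$, so $\Phi'(h)v\le M(n-\beta)<0$ there. Applying this to $\pm v$ shows that the kernel is trivial.
\end{proof}

The following curvature estimate is the main step.

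\begin{lemma}\label{lem:apriori}
Let $n\le2$, $h\in\U_2$ and $\varphi=\Phi(h)$. Then $h\ge h_K+\delta$ and $q(h)\le\delta^{-2}$, where $\delta>0$ depends only on $K$, $\lambda$ and an upper bound for $\varphi$. Moreover $W(h)\le CI$, where $C$ depends in addition on bounds for $|\nabla\varphi|$ and $|\Delta\varphi|$.
\end{lemma}

\begin{proof}
\emph{Step 1: distance to $K$.} The level sets of $u_*$ are convex, so $|\nabla u_*|$ decreases outwards along gradient lines. Hence $|\nabla u_*|\ge\lambda$ in $\Omega_*\setminus K$. Let $\eps=\max_{\partial\Omega_h}u_*$ be attained at $x_0$. Then $\{u_*>\eps\}\subset\Omega_h$, and the boundaries touch at $x_0$. So the Gauss curvature of $\partial\Omega_h$ at $x_0$ is at most a constant $C_*$ depending only on $u_*$. Also $u\ge(u_*-\eps)/(1-\eps)$ in $\Omega_h$, with equality at $x_0$. At the normal of $x_0$ we obtain
\begin{equation}\label{eq:eps}
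\lambda^2\big((1-\eps)^{-2}-1\big)\le q=e^\varphi/\det W\le C_*\max e^\varphi .
\end{equation}
Thus $\eps$ is bounded away from one, and $h\ge h_K+\delta$. The affine barriers $(h(\theta)-x\cdot\theta)/\delta$ give $|\nabla u|\le1/\delta$ on $\partial\Omega_h$. In particular $q\le\delta^{-2}$ and $\beta\ge\beta_0:=2/(1-\lambda^2\delta^2)>2$.

\emph{Step 2: a subsolution.} The function $(W,y)\mapsto W^{-1}y\cdot y$ is jointly convex for $W>0$. Hence $\mathcal N$ is concave in the $2$-jet of $H$. Every rotation $H\circ O$ in the variable $\theta$ solves \eqref{eq:N}, so $\mathcal L(H\circ O-H)\ge0$. Second difference quotients give $\mathcal L(R_a^2H)\ge0$. Therefore $\sigma:=\Delta H+nH=\tr W(H)$ satisfies $\mathcal L\sigma\ge0$.

It follows that $M:=\max_Z\sigma/H$ is attained on $\partial Z$. Integration over $S$ shows that $M\ge n$. If the maximum is attained at $r=0$, then $M$ is bounded in terms of $K$. So assume that it is attained at $(\theta_0,1)$.

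\emph{Step 3: the boundary inequality.} Put $\zeta=H_r(\cdot,1)$. The function $\sigma-MH$ has its maximum zero at $(\theta_0,1)$. Its normal derivative and its tangential Hessian there give
\[
\Delta\zeta\ge(M-n)\zeta,\qquad \nabla^2\sigma\le M\nabla^2h=MW-\sigma I .
\]
Put $y=\nabla\log q$, so that $\nabla\log\det W=\nabla\varphi-y$. By Lemma~\ref{lem:MA}(i), $\sigma\tr W^{-1}\ge n^2$ and $n\le2$,
\[
\Delta\log\det W\le n(M-n)-\tfrac12|\nabla\varphi-y|^2\qquad\text{at }\theta_0 .
\]
From $q=\zeta^{-2}-\lambda^2$ we get $y=-\beta\nabla\zeta/\zeta$ and
\[
\Delta\log q=-\beta\frac{\Delta\zeta}{\zeta}+\Big(\frac3\beta-1\Big)|y|^2\le-\beta_0(M-n)+\Big(\frac3{\beta_0}-1\Big)|y|^2 .
\]
Add the two inequalities. Since $3/\beta_0-1<\frac12$, Young's inequality absorbs the terms containing $y$, and
\[
(\beta_0-n)(M-n)\le C|\nabla\varphi|^2-\Delta\varphi .
\]
As $\beta_0>2\ge n$, this bounds $M$. Finally, $\tr W(h)\le Mh\le M\max h_*$.
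\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
\emph{(A2).} By Lemmas~\ref{lem:hodo} and \ref{lem:inj}, $\Phi$ is a diffeomorphism from $\U_j$ onto a nonempty open subset of $C^{j,1/2}$. We show that this subset is closed.

Let $\varphi=\Phi(h)$ range over a bounded subset of $C^{j,1/2}$. Lemma~\ref{lem:apriori} and $q\det W=e^\varphi$ give $cI\le W\le CI$, $c\le q\le C$ and $h\ge h_K+\delta$. So the rings are uniformly of class $C^2$, and boundary gradient estimates \cite[Section 8.11]{GT} bound $q$ in $C^{0,1/2}$. By Lemma~\ref{lem:MA}(ii), $h$ is bounded in $C^{2,1/2}$. Schauder estimates then bound $q$ in $C^{1,1/2}$. Repeating these two steps bounds $h$ in $C^{j+2,1/2}$. Hence, if $\Phi(h_i)\to\varphi$, a subsequence of $(h_i)$ converges in $C^{j+2}$ to some $h\in\U_j$ with $\Phi(h)=\varphi$. Thus $\Phi$ is onto.

\emph{(A1).} Let $h_t\in\U$ solve $\Phi(h_t)=\log t$ for $t\le1$. By \eqref{eq:eps} and Lemma~\ref{lem:inj}, $h_t\to h_*$ uniformly as $t\to0$. Lemma~\ref{lem:apriori} gives $W(h_t)\le CI$ with $C$ independent of $t$. So $C-h_t$, and hence $C-h_*$, is a support function. This means that $\overline\Omega_*$ is a Minkowski summand of a ball of radius $C$. Its principal curvatures are therefore at least $1/C$, and $h_*$ is smooth with $W(h_*)>0$.

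The map $q^O$ is obtained by replacing $h_K$ with $h_K\circ O$, so its smoothness follows from Lemma~\ref{lem:hodo}. A normal velocity $v$ on $\partial\Omega_*$ changes $u_*$, to first order, by the harmonic function with boundary values $\lambda v$ on $\partial\Omega_*$ and $0$ on $\partial K$. Also $\partial_{\nu\nu}u_*=\lambda\kappa$, where $\kappa>0$ is the sum of the principal curvatures. Tangential motion does not contribute, as $|\nabla u_*|$ is constant on $\partial\Omega_*$. Identifying $\partial\Omega_*$ with $S$, we find
\[
A=2\lambda^2(\Lambda+\kappa),
\]
where $\Lambda$ is the Dirichlet-to-Neumann operator of the ring with zero data on $\partial K$. This operator is positive definite in $L^2(\partial\Omega_*)$, and it is classical of order one with positive principal symbol \cite{Ta}.
\end{proof}

\subsection{The model problem}

Let $d\ge2$, and let $f\in C^\infty(\R^d)$ satisfy $\nabla^2f\ge cI$ and $\min f<0$. The integral $\int_\Omega f\,dx$ is minimised by the strictly convex shape $\Omega_*=\{f<0\}$. The ellipse examples of \cite{Sc,St} are of this type. On shapes with $V(\Omega):=-\int_\Omega f\,dx>0$ we use the equivalent objective
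\[
J(\Omega):=-\log V(\Omega),\qquad q(h)=-f(x_h)/V(\Omega_h).
\]
The logarithm changes $\Phi(h)$ only by a constant function. So it merely rescales the Newton direction of $\int_\Omega f\,dx$ whenever the latter is unique.

\begin{theorem}\label{thm:model}
For this $J$, (A1) and (A2) hold. Consequently, Algorithm~\ref{alg} converges to $\Omega_*$, in the sense of Theorem~\ref{thm:main}(a)--(c), from every strictly convex shape whose closure lies in $\Omega_*$.
\end{theorem}

\begin{proof}
Choose a smooth field $\mathbf f$ with $\Div\mathbf f=f$. Then $V=-\int_S\mathbf f(x_h)\cdot\theta\,\det W(h)\,d\theta$, and $q^O$ is obtained by replacing $f$ with $f\circ O$. This gives the smoothness required in (A1) and (A2). The operator $A$ is multiplication by $|\nabla f(x_{h_*})|/V(\Omega_*)>0$. So (A1) holds with $s=0$.

The set $\U_j=\{h\in C^{j+2,1/2}:W(h)>0,\ h<h_*\}$ is convex, and $h\mapsto J(\Omega_h)$ has the $L^2$ gradient $-\rho(h)$. We show that its second derivative is positive, following \cite{KM}. The function $\psi=-\log(-f)$ is uniformly convex on $\Omega_*$. Put $\Omega=\Omega_h$, let $\mathrm{II}$ be its second fundamental form, and let $\kappa_\psi=\tr\mathrm{II}-\partial_\nu\psi$. Identify $v$ with $v\circ\nu$. The velocity $x_v$ has the tangential part $\mathrm{II}^{-1}\nabla^\tau v$. Thus the derivatives of $V(\Omega_{h+\alpha v})$ at $\alpha=0$ are
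\[
V'=\int_{\partial\Omega}ve^{-\psi}ds,\qquad V''=\int_{\partial\Omega}\big(\kappa_\psi v^2-\mathrm{II}^{-1}\nabla^\tau v\cdot\nabla^\tau v\big)e^{-\psi}ds .
\]
Solve $\Delta\phi-\nabla\psi\cdot\nabla\phi=V'/V$ in $\Omega$ with $\partial_\nu\phi=v$. The weighted Reilly formula \cite[Theorem 2.1]{KM} states that
\begin{align*}
\frac{(V')^2}V={}&\int_\Omega\big(|\nabla^2\phi|^2+\nabla^2\psi\,\nabla\phi\cdot\nabla\phi\big)e^{-\psi}dx\\
&+\int_{\partial\Omega}\big(\kappa_\psi v^2+\mathrm{II}\,\nabla^\tau\phi\cdot\nabla^\tau\phi-2\nabla^\tau v\cdot\nabla^\tau\phi\big)e^{-\psi}ds .
\end{align*}
The first integral is positive for $v\ne0$, and the second is at least $V''$. So $J''=(V'/V)^2-V''/V>0$. It follows that $\Phi$ and $\Phi'(h)$ are injective. As $\Phi'(h)$ is a compact perturbation of an elliptic operator of index zero, it is invertible.

It remains to prove a priori bounds. Let $\varphi=\Phi(h)$ be bounded in $C^{j,1/2}$. For a fixed $h_1\in\U$, convexity gives $J(\Omega_h)\le J(\Omega_{h_1})+\int_Se^\varphi(h_1-h)\,d\theta\le C$. Hence $V\ge c$.

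Let $x_0$ maximise $f$ on $\partial\Omega$. Then $\Omega\subset\{f\le f(x_0)\}$, so the principal curvatures at $x_0$ are at least $c$. Therefore $-f(x_0)=Ve^\varphi/\det W\ge c$. Thus $\overline\Omega$ stays in a fixed compact subset of $\Omega_*$.

The equation reads $\log\det W=\varphi+\log V+\psi(x_h)$, and we have $\Delta x_h=\nabla\sigma-\sigma\theta$ with $\sigma=\tr W$. At a maximum of $\sigma$, Lemma~\ref{lem:MA}(i) gives
\[
0\ge\Delta\log\det W\ge\Delta\varphi+c\sigma^2-C\sigma .
\]
So $W\le CI$, and then $W\ge cI$ by the equation. Repeated use of Lemma~\ref{lem:MA}(ii) bounds $h$ in $C^{j+2,1/2}$. As in the proof of Theorem~\ref{thm:bern}, the image of $\Phi$ is open and closed, and (A2) follows.
\end{proof}

\subsection*{Conclusion}

The full domain Hessian chooses its own tangential motion, namely the one that conserves the Gauss map. Thus the restrictions and regularisations used in practice are needed for nonconvex optimal shapes. For the convex problems treated here they are not: damping alone gives global convergence of every order below two.

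The conservation law also bears on the question at the end of \cite{St}, which asks for basis functions suited to the domain Hessian under large deformations. On convex shapes it points to the fields $x_v\circ\nu$, which are in general not normal. If $v$ ranges over a fixed finite dimensional space of smooth functions, the restricted equation \eqref{eq:newton} is exactly Newton's equation for $v\mapsto J(\Omega_{h_0+v})$. The discrete iteration then converges quadratically near any nondegenerate discrete stationary point.

We have not proved estimates that are uniform in such a discretisation. The endpoint $p=2$ and the Bernoulli problem in dimensions $d\ge4$ also remain open.

\end{document}
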